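# Distribution-Free Learning of Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random utility model, each of $k$ classes receives a linear score, a random vector is added to the scores, and the label is the class with the largest total. Existing efficient learners fix the noise distribution, or assume that the resulting link is Lipschitz and the weights are bounded. We remove these assumptions. For every distribution of features in $\mathbb R^d$, every weight matrix and every unknown, arbitrarily correlated noise distribution, we learn the class probabilities to $\ell_1$ error $\varepsilon$ from $(dk)^{O(k^2)}\varepsilon^{-O(k)}$ examples, in time polynomial in the size of the sample. The model is therefore learnable in polynomial time for every fixed number of classes. We also show that the exponent of $d$ must grow polynomially with $k$ for statistical query algorithms, which need complexity $d^{\Omega(k^{1/4}/\log^2k)}$. Under a subexponential assumption on learning parity with noise, no algorithm is polynomial in $d$, $k$ and $1/\varepsilon$ together.

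## 1 Introduction

A standard way to model a multiclass label is to perturb a linear classifier:
$$
y=\arg\max_{j\in[k]}\ (w_j\cdot x+\xi_j),
$$
where the noise $\xi$ is independent of the features $x$. Independent Gumbel noise gives softmax regression, and Gaussian noise gives multinomial probit. Other choices give nested logit models, ordinal regression, and linear classifiers with uniformly corrupted labels. In econometrics this is the additive random utility model of discrete choice [McF81].

The noise distribution is rarely known, and estimating the model without it is a problem that go back to Manski [Man75]. Information is not the obstacle. The class probabilities are an average of multiclass linear classifiers, so polynomially many examples suffice for an unbounded learner.

The obstacle is computational. Known efficient methods alternate between fitting the weights and fitting the link from scores to probabilities, and their guarantees need a Lipschitz link and bounded scores [AKKSV14]. Such guarantees deteriorate as the noise becomes *smaller*, and they do not cover noise with atoms. This suggests the following question.

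<p align="center"><i>Can a random utility model be learned in polynomial time with no assumption on the features, the weights or the noise?</i></p>

There is reason for doubt. With three classes, it is already hard for statistical query algorithms to learn a linear classifier whose *labels* pass through a noisy channel [DMRT25]. We show that noise in the *scores* behaves differently: the answer is yes for every fixed number of classes.

### 1.1 Our results

Let $f(x)$ be the vector of class probabilities at $x$.

**Theorem 1.1 (Learning random utility models).** *There is an algorithm that, for every feature distribution and every $k$-class random utility model on $\mathbb R^d$, draws*
$$
n=(dk)^{O(k^2)}\,\varepsilon^{-O(k)}\log(2/\delta)
$$
*examples and, with probability at least $1-\delta$, outputs a predictor $q$ of class probabilities with $\mathbb E\|q(x)-f(x)\|_1\le\varepsilon$. Its expected running time is polynomial in $n$ and the bit length of the examples.*

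The sample size does not depend on a margin, a norm, or the bit length. Predicting the largest coordinate of $q$ gives classification error within $\varepsilon$ of the Bayes error. The learner is improper: it does not return the weights.

We complement the theorem with two lower bounds.

- **The exponent must grow with $k$.** Statistical query algorithms need complexity $d^{\Omega(k^{1/4}/\log^2k)}$, even when the feature distribution is known and $1/\varepsilon$ is polylogarithmic in $d$ (Theorem 5.1). In that setting our learner is a statistical query algorithm, so the optimal exponent is $k^{\Theta(1)}$. We do not determine the exact power of $k$.
- **A fully polynomial learner is unlikely to exist.** A learner running in time $\mathrm{poly}(d,k,1/\varepsilon)$ would learn noisy parities on $K^2$ bits in time $2^{O(K)}$ (Theorem 5.7).

The main difficulty in Theorem 1.1 is that the differences $w_i-w_j$ can live on unrelated scales. A linear test sees only the largest scale, and errors at that scale can mask the smaller ones. We construct a nested sequence of subpopulations, without using labels, and show that each one removes a scale. If a few correlation tests pass on all $k-1$ of them, then $f$ is nearly constant on the last. A boosting procedure applies these tests to the level sets of its own current predictor.

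### 1.2 Related works

For $k=2$ the model is the single-index model with a monotone link. Kalai [Kal04] learned Lipschitz single-index models by boosting over level sets, building on Mansour and McAllester [MM02]. The Isotron and its successors [KS09, KKKS11] improved the rates under Lipschitz and norm bounds. Our contribution concerns three or more classes, and we claim no priority for the binary case.

For several classes, Agarwal et al. [AKKSV14] learn an unknown link that is the gradient of a convex function, under regularity assumptions. Recent methods fit such links by optimal transport [BEW26]. Omniprediction gives agnostic guarantees against regular links and bounded weights [HTY25, BHHJT26]. The econometric literature studies identification and consistency under conditions on the features [Man75, SSS18]. We know of no earlier polynomial-time guarantee for unrestricted random utility models, even with three classes.

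Blum et al. [BFKV98] first removed margin assumptions for noisy halfspaces. We use the Forster transform [For02], which Diakonikolas, Kane and Tzamos applied to noisy halfspaces [DKT21, DTK23]. The strategy of handling a fraction of the data and repeating on the remainder comes from this line of work.

Auditing a predictor on its own level sets is the method of multicalibration [HKRR18], and its use as boosting for regression is developed in [GHKRS23]. We use two devices from Globus-Harris and Livni Navon [GL26]: clipped additive updates that take the unrounded previous prediction as an input, and a generalization bound obtained by counting the arithmetic operations of the unrolled predictor.

Our statistical query lower bound hides variables as in the pattern matrix method [She11]. It uses a standard polynomial construction that combines interpolation with Chebyshev damping [KLS96]. Passing an error through a hierarchy of scales is familiar from lower bounds for decision lists [Bei94, Tha16].

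## 2 Preliminaries

We assume $d,k\ge2$ and $\varepsilon,\delta\in(0,1)$. After adding a coordinate if necessary, every feature vector has $x_1=1$. Examples have rational coordinates. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e_j$ for the $j$th standard basis vector. Sets of sample points are multisets, and $\mathbb E_S$ and $\Pr_S$ refer to a uniformly random point of $S$.

**Definition 2.1 (Random utility model).** A *noise outcome* $\omega$ consists of a vector $\xi\in(\mathbb R\cup\{-\infty\})^k$ with at least one finite entry, together with an ordering of $[k]$. Given $w_1,\dots,w_k\in\mathbb R^d$, let $y_\omega(x)$ be the first maximizer of $w_j\cdot x+\xi_j$ in that ordering. A *random utility model* draws $\omega$ from an arbitrary distribution, independently of $x$, and labels $x$ by $y_\omega(x)$. Its class probabilities are
$$
f(x)=\mathbb E_\omega\,\mathbf e_{y_\omega(x)}.
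$$

We will need coordinates in which no linear function is concentrated on a few points. Throughout, let $\kappa=1/(2d^2)$.

**Lemma 2.2 (Normalization).** *Given a nonempty set $S$ of feature vectors, we can find in expected polynomial time a subspace $V$ of some dimension $r\ge1$ and a rational matrix $A$ that maps $V$ bijectively to $\mathbb R^r$, with the following properties. Let $T=S\cap V$ and $\phi(x)=Ax/\|Ax\|_1$. Then $|T|\ge|S|/d$, and for every $u\in\mathbb R^r$,*
$$
\max_{x\in T}|u\cdot\phi(x)|\le\|u\|,
\qquad
\mathbb E_T|u\cdot\phi|\ge\kappa\|u\|. \tag{1}
$$

*Proof.* Start with $V=\mathbb R^d$, and apply Theorem A.1 to $S\cap V$ in coordinates for $V$. If it returns a subspace, replace $V$ by the span of the points of $S$ in that subspace, and repeat. The dimension decreases each time, while $|S\cap V|/\dim V$ does not. We therefore stop with $|T|\ge|S|/d$ and with a matrix $A$ such that
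$$
\mathbb E_T\frac{(u\cdot Ax)^2}{\|Ax\|^2}\ge\frac{\|u\|^2}{2r}.
$$
Since $\|Ax\|\le\|Ax\|_1\le\sqrt r\,\|Ax\|$, we have $|u\cdot\phi|\le\|u\|$ and $\mathbb E_T(u\cdot\phi)^2\ge\kappa\|u\|^2$. These two inequalities imply (1). ∎

**Definition 2.3 (Core).** With the notation of Lemma 2.2, let $r_0=\min_{x\in T}\|Ax\|_1$, and define
$$
\sigma(x)=\min\Big\{1,\frac{r_0}{\|Ax\|_1}\Big\},
\qquad
\mathrm{core}(S)=\{x\in T:\sigma(x)\ge\kappa/2\}.
$$

**Lemma 2.4.** *There is a nonzero $e\in\mathbb R^r$ such that $e\cdot Ax=1$ and $e\cdot\phi(x)=\sigma(x)/r_0$ on $T$. Moreover, $\mathbb E_T\sigma\ge\kappa$, and*
$$
|\mathrm{core}(S)|\ge\frac\kappa2|T|\ge\frac{|S|}{4d^3}.
$$

*Proof.* Choose $e$ so that $e\cdot Ax=x_1$ on $V$. This gives both identities. The first part of (1) gives $\|e\|\ge1/r_0$, and the second then gives $\mathbb E_T\sigma\ge r_0\kappa\|e\|\ge\kappa$. Finally, $\mathbb E_T\sigma\le|\mathrm{core}(S)|/|T|+\kappa/2$. ∎

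## 3 Boosting with Nested Cores

Fix the parameters
$$
G=300k^2d^9,\qquad H=\lceil G^k/\varepsilon\rceil,\qquad\gamma=H^{-(k+2)}.
$$
Let $X$ be a sample of $n$ points. We first describe the tests associated with a subset of $X$, and then those associated with a predictor.

**Definition 3.1 (Chain).** The *chain* of a nonempty set $S$ is the sequence $S_0=S$, $S_{l+1}=\mathrm{core}(S_l)$ for $0\le l\le k-2$. Its *center* is $S_{k-1}$. Let $T_l,\phi_l,\sigma_l$ be the objects used to form $\mathrm{core}(S_l)$. The *tests* of the chain are the functions $\mathbf 1_{T_l}\sigma_l$, the coordinates of $\mathbf 1_{T_l}\phi_l$, and $\mathbf 1_{S_{k-1}}$.

Every test takes values in $[-1,1]$. By Lemma 2.4, the center contains at least a $G^{1-k}$ fraction of $S$.

**Definition 3.2 (Tests of a predictor).** Let $p:\mathbb R^d\to[0,1]^k$. Partition $[0,1]^k$ into $H^k$ cubes of side $1/H$. For each cube, start with the points of $X$ that $p$ maps into it. Then repeat the following $H$ times, or until no points remain: form the chain of the remaining points, and remove its center. We write $\mathcal T(p)$ for the set of tests of all these chains.

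Each set in this construction is specified by a cube containing $p(x)$, subspace constraints on $x$, and thresholds on the functions $\sigma$. We use the same conditions to extend each test to all of $\mathbb R^d$. A test is thus an explicit function of the pair $(x,p(x))$.

> **Algorithm 1: CoreBoost**
>
> **Input:** a labeled sample $X$.
>
> 1. Let $p\equiv0\in[0,1]^k$.
> 2. Compute $\mathcal T(p)$.
> 3. If some $h\in\mathcal T(p)$, $j\in[k]$ and $s\in\{-1,1\}$ satisfy
> $$s\,\mathbb E_X\big[(\mathbf 1[y=j]-p_j)\,h\big]>\gamma,$$
> replace $p_j$ by $\mathrm{clip}_{[0,1]}(p_j+s\gamma h)$ and return to step 2.
> 4. **Output** $q(x)=p(x)/\|p(x)\|_1$, or the uniform vector where $p(x)=0$.

**Theorem 3.3 (CoreBoost halts).** *Algorithm 1 makes at most $\gamma^{-2}$ updates. Its expected running time is polynomial in $n$, $1/\gamma$ and the bit length of the examples.*

*Proof.* The loss $\mathbb E_X\|p-\mathbf e_y\|^2$ starts at $1$. Before clipping, an update reduces it by at least $2\gamma^2-\gamma^2\mathbb E_Xh^2\ge\gamma^2$, and clipping cannot increase it.

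Each round makes at most $kH^{k+1}$ calls to Lemma 2.2. These calls receive subsets of the original sample, so their bit lengths do not compound across rounds. On a sample point, each coordinate of $p$ is obtained by adding and clipping at most $\gamma^{-2}$ rationals of polynomial bit length. ∎

## 4 Analysis for Random Utility Models

Why should passing these tests make a predictor accurate? We answer this separately for each noise outcome $\omega$, since $y_\omega$ is then a noiseless linear classifier. The following quantity measures how often these classifiers move between groups of classes as $x$ varies.

**Definition 4.1 (Leak).** For a set $S$ and a partition $\mathcal P$ of $[k]$, let
$$
\mathrm{leak}(S,\mathcal P)=\mathbb E_\omega\ \min_{P\in\mathcal P}\ \Pr_S[y_\omega(x)\notin P].
$$

The partition with one block has leak zero. If the partition into singletons has small leak, then $f$ is nearly constant on $S$. We move from the first partition to the second one split at a time. The algorithm never needs to know these partitions.

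### 4.1 When the tests of one core pass, a block of classes splits

**Lemma 4.2.** *Let $T,\phi,\sigma$ be obtained from $S$ as in Section 2. Suppose that for some $t\in\mathbb R^k$,*
$$
\big|\mathbb E_T[(f_j-t_j)h]\big|\le\tau
\quad\text{for all }j\in[k]\text{ and }h\in\{\sigma,\phi_1,\dots,\phi_r\}.
$$
*Let $\mathcal P$ be a partition with a block $B$ of size at least two. Then $B$ can be split into two nonempty blocks so that the resulting partition $\mathcal P'$ satisfies*
$$
\mathrm{leak}(\mathrm{core}(S),\mathcal P')\le G\big(\tau+\mathrm{leak}(S,\mathcal P)\big).
$$

*Proof.* For each $\omega$, let $P(\omega)$ be a block that minimizes $\Pr_T[y_\omega\notin P]$, and let $\lambda_\omega$ be the minimum. Since $|T|\ge|S|/d$,
$$
\lambda:=\mathbb E_\omega\lambda_\omega\le d\cdot\mathrm{leak}(S,\mathcal P).
$$
Let $\Omega=\{\omega:P(\omega)=B\}$. For $\omega\in\Omega$, some class of $B$ is chosen on $T$, and so has finite noise. Let $g_\omega(x)$ be the first maximizer of $w_j\cdot x+\xi_j$ among $j\in B$. Then $g_\omega(x)=y_\omega(x)$ whenever $y_\omega(x)\in B$.

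Let $\nu$ be the distribution on $T$ proportional to $\sigma$. By Lemma 2.4, its density with respect to the uniform distribution on $T$ is at most $1/\kappa$.

**Choosing the split.** Using the vector $e$ of Lemma 2.4, write
$$
w_j\cdot x=\alpha_j\cdot Ax+c_j\quad(x\in T),\qquad\text{with }\alpha_j\perp e.
$$
Let $R$ be the diameter of $\{\alpha_j:j\in B\}$, and suppose for now that $R>0$. Project these points onto the line through a farthest pair. Some consecutive gap has length at least $R/k$, and we split $B$ into $B_1$ and $B_2$ at that gap.

Fix $j_0\in B$. Set $u_j=(\alpha_j-\alpha_{j_0})/R$ for $j\in B$, and $u_j=0$ for $j\notin B$. Then
$$
\|u_j\|\le1,\qquad u_j\perp e,\qquad \|u_i-u_j\|\ge1/k\quad(i\in B_1,\ j\in B_2). \tag{2}
$$
For $\omega\in\Omega$, let $m_\omega=\min\{\nu(g_\omega\in B_1),\nu(g_\omega\in B_2)\}$. We will bound $m_\omega$ using the statistic
$$
\Gamma(g)=\mathbb E_T\big[u_{g(x)}\cdot\phi(x)\big]-\sum_j\nu(g=j)\,\mathbb E_T[u_j\cdot\phi],
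$$
defined for every labeling $g:T\to[k]$.

**The statistic is small on average.** Let $t'_j=\mathbb E_\nu f_j$. The test $\sigma$ gives $|t'_j-t_j|\le\tau/\kappa$. The other tests and (1) then give
$$
\mathbb E_\omega\Gamma(y_\omega)
=\sum_j\mathbb E_T\big[(f_j-t'_j)\,u_j\cdot\phi\big]
\le k\Big(\sqrt d\,\tau+\frac\tau\kappa\Big)\le\frac{2k\tau}\kappa.
$$
Changing a labeling on a fraction $\beta$ of $T$ changes $\Gamma$ by at most $2\beta+2\beta/\kappa\le4\beta/\kappa$. If $\omega\in\Omega$, changing $y_\omega$ on a fraction $\lambda_\omega$ turns it into $g_\omega$. If $\omega\notin\Omega$, changing it on a fraction $\lambda_\omega$ gives a labeling with values in $P(\omega)$, for which $\Gamma=0$. Hence
$$
\mathbb E_\omega\big[\mathbf 1_\Omega\,\Gamma(g_\omega)\big]\le\frac{2k\tau+4\lambda}\kappa. \tag{3}
$$

**The statistic controls the split.** Fix $\omega\in\Omega$, and let $J$ be the set of classes in $B$ with finite noise. For $j\in J$, put
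$$
o_j=\frac{c_j+\xi_j}R,\qquad v_j=u_j+o_je.
$$
On $T$ we have
$$
v_j\cdot\phi(x)=\frac{w_j\cdot x+\xi_j-\alpha_{j_0}\cdot Ax}{R\,\|Ax\|_1},
$$
so $g_\omega(x)$ maximizes $v_j\cdot\phi(x)$ over $J$. Because $e\cdot\phi=\sigma/r_0$, replacing each $u_j$ by $v_j$ changes $\Gamma(g_\omega)$ by
$$
\frac1{r_0}\Big(\mathbb E_T[o_{g_\omega}\sigma]-\mathbb E_\nu[o_{g_\omega}]\,\mathbb E_T\sigma\Big)=0.
$$
It follows that
$$
\Gamma(g_\omega)=\sum_{j\in J}\nu(g_\omega=j)\,\Delta_j,
\qquad
\Delta_j:=\mathbb E_T\Big[\max_{i\in J}v_i\cdot\phi-v_j\cdot\phi\Big]\ge0.
$$
For $i\in B_1\cap J$ and $j\in B_2\cap J$, (1) and (2) give
$$
\Delta_i+\Delta_j\ge\mathbb E_T|(v_i-v_j)\cdot\phi|\ge\kappa\|v_i-v_j\|\ge\kappa\|u_i-u_j\|\ge\frac\kappa k.
$$
Thus in at least one of $B_1\cap J$ and $B_2\cap J$, every class has $\Delta_j\ge\kappa/(2k)$. This shows that $\Gamma(g_\omega)\ge\kappa m_\omega/(2k)$. Combining with (3),
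$$
\mathbb E_\omega[\mathbf 1_\Omega\,m_\omega]\le\frac{4k^2}{\kappa^2}(\tau+\lambda). \tag{4}
$$
If instead $R=0$, every $g_\omega$ is constant on $T$. Then $m_\omega=0$ for any split, and (4) still holds.

**Passing to the core.** The uniform distribution on $\mathrm{core}(S)$ has density at most $2/\kappa$ with respect to the uniform distribution on $T$. Its density with respect to $\nu$ is at most $4/\kappa^2$, since $\nu(x)\ge\kappa/(2|T|)$ on the core.

For $\omega\notin\Omega$, use the block $P(\omega)$. For $\omega\in\Omega$, use whichever of $B_1,B_2$ is more likely to contain $g_\omega(x)$ under $\nu$. We obtain
$$
\mathrm{leak}(\mathrm{core}(S),\mathcal P')
\le\frac{2\lambda}\kappa+\frac{16k^2}{\kappa^4}(\tau+\lambda)
\le272k^2d^8(\tau+\lambda).
$$
The bound on $\lambda$ completes the proof. ∎

### 4.2 When all tests pass, the predictor is accurate

**Lemma 4.3.** *Consider a chain with center $K$, and let $t\in\mathbb R^k$. Suppose that the hypothesis of Lemma 4.2 holds with $t$ and $\tau$ at each of its $k-1$ steps, and that $|\mathbb E_K[f_j-t_j]|\le\tau$ for all $j$. Then $\mathbb E_K\|f-t\|_1\le9G^{k-1}\tau$.*

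*Proof.* Start with the partition that has one block, and apply Lemma 4.2 at each step. We end with the partition into singletons, whose leak on $K$ is
$$
\lambda\le(G+\dots+G^{k-1})\tau\le2G^{k-1}\tau.
$$
Let $j(\omega)$ be the most frequent value of $y_\omega$ on $K$, and let $c=\mathbb E_\omega\mathbf e_{j(\omega)}$. Then $\mathbb E_K\|f-c\|_1\le2\lambda$, and so $\|c-t\|_1\le2\lambda+k\tau$. Therefore $\mathbb E_K\|f-t\|_1\le4\lambda+k\tau\le9G^{k-1}\tau$. ∎

**Theorem 4.4 (Passing the tests implies accuracy).** *Let $f$ be the class probabilities of a random utility model, and let $p:\mathbb R^d\to[0,1]^k$. If*
$$
\big|\mathbb E_X[(f_j-p_j)h]\big|\le2\gamma\quad\text{for all }j\in[k]\text{ and }h\in\mathcal T(p),
$$
*then $\mathbb E_X\|f-p\|_1\le\varepsilon/4$.*

*Proof.* Fix a chain with center $K$, and let $t$ be a corner of its cube. On every point of the chain, $\|p-t\|_\infty\le1/H$. Each set $T_l$ contains $K$. The hypotheses of Lemma 4.3 therefore hold with
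$$
\tau=\frac{2\gamma n}{|K|}+\frac1H.
$$
Consequently $\mathbb E_K\|f-p\|_1\le9G^{k-1}\tau+k/H\le10G^{k-1}\tau$.

The centers are disjoint, and there are at most $H^{k+1}$ of them. Their total contribution to $\mathbb E_X\|f-p\|_1$ is at most
$$
10G^{k-1}\Big(2\gamma H^{k+1}+\frac1H\Big)=\frac{30G^{k-1}}H.
$$
The fraction of points in no center is at most $(1-G^{1-k})^H\le G^{k-1}/H$, and $\|f-p\|_1\le k$ on each of them. The total error is at most $(30+k)G^{k-1}/H\le\varepsilon/4$. ∎

**Remark 1.** It would not be enough to assume that $f(x)=\nabla\Phi(Wx)$ for a convex function $\Phi$. For arbitrary signs $s_1,\dots,s_N$, consider
$$
f(i)=\Big(\tfrac13+\tfrac{s_i}{12},\ \tfrac13+\tfrac i{12N},\ \tfrac13-\tfrac{s_i}{12}-\tfrac i{12N}\Big),
\qquad
\Phi(z)=\max_{i\in[N]}\Big(f(i)\cdot z-\tfrac{i^2}{24N}\Big).
$$
Then $\nabla\Phi(0,i,0)=f(i)$ for every $i\in[N]$. Since the signs are unrelated and $N$ is arbitrary, this larger class cannot be learned from any bounded number of examples.

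## 5 Necessity of a Growing Exponent

The analysis loses a polynomial in $d$ for each scale of the weights. We now show that a loss of this kind is unavoidable for statistical query algorithms [Kea98]. Such an algorithm submits functions $Q(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error, bounded by its *tolerance*.

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for every sufficiently large $k$ and infinitely many $d$. There is a finite set $X\subset\mathbb R^d$ such that any statistical query algorithm that learns $k$-class random utility models under the uniform distribution on $X$, to error $(\log_2d)^{-\sqrt k}$ with probability $1/2$, either makes more than $d^{\,ck^{1/4}/\log^2k}$ queries or uses tolerance less than $d^{-ck^{1/4}/\log^2k}$.*

**Remark 2.** In this setting, Algorithm 1 can be run on all of $X$, with its correlations answered to tolerance $\gamma/4$. Each update then gains at least $\gamma^2/2$, and Theorem 4.4 applies when it halts. This gives complexity $(dk)^{O(k^2)}\varepsilon^{-O(k)}$ in the same model.

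We will build a model whose probabilities depend only on the Hamming weight $t$ of $N$ hidden bits. Up to constants and a tiny error, they oscillate rapidly in $t$.

Fix a large integer $a$, let $m$ be sufficiently large in terms of $a$, and put
$$
N=am-1,\qquad\eta=0.9^m.
$$
The range $\{0,\dots,N\}$ of $t$ consists of $a$ *bands* $[lm,(l+1)m)$, for $0\le l<a$.

**Definition 5.2.** A real function $\zeta$ on the integers is *oscillatory with mass $M$* if
$$
\zeta(t)=\int_{\pi/4\le|\theta|\le\pi}e^{\mathrm i\theta t}\,d\mu(\theta)
$$
for a complex measure $\mu$ of total variation at most $M$.

### 5.1 Local oscillations

We write $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$.

**Claim 5.3.** *Let $\rho$ be supported on band $l$, with $|\rho|\le M$, and let $M'=2mM$. Then $\rho$ is a sum of eight functions of the form $\pm v_+$. Each $v$ satisfies $|v|\le M'$, vanishes for $t<(l-1)m$, and is uniformly within $\eta M'$ of an oscillatory function with mass $M'$.*

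*Proof.* Let $g(t)=\binom{2m}{m+t}/\binom{2m}m$, which vanishes for $|t|>m$. We have $g(t)=\mathbb E\,e^{\mathrm i\theta t}$, where $\theta$ has density proportional to $\cos^{2m}(\theta/2)$ on $[-\pi,\pi]$. The normalizing integral is at least $2\pi/(2m+1)$, so
$$
\Pr[|\theta|>\pi/4]\le(2m+1)\cos^{2m}(\pi/8)\le\eta.
$$
Define
$$
\Psi(t)=(-1)^tg(t),\qquad\psi(t)=\Psi(t)\,\frac{\sin(\pi t/2)}{\pi t/2},\qquad\psi(0)=1.
$$
These are averages of characters with frequencies $\pi+\theta$ and $\pi+\theta+\theta'$, where $\theta'$ is independent and uniform on $[-\pi/2,\pi/2]$. Discarding the event $|\theta|>\pi/4$ shows that each is within $\eta$ of an oscillatory function with mass $1$.

Both $\Psi$ and $\Psi+\psi$ are nonnegative on even integers and nonpositive on odd integers. Also, $\psi$ vanishes on the nonzero even integers. So if $u\ge0$ is supported on integers of one parity, then
$$
u=\big(u*(\Psi+\psi)\big)_+-(u*\Psi)_+.
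$$
Split $\rho$ into four parts $\pm u$ according to sign and parity. Each has $\sum_tu(t)\le mM$, which gives the stated bounds. ∎

**Claim 5.4.** *For each $v$ in Claim 5.3, there is a polynomial $P$ of degree at most*
$$
D=4m+\lceil6m\sqrt a\ln(2a)\rceil
$$
*such that $|P(t)-v(t)/M'|\le\eta/2$ for all integers $0\le t<(l+1)m$.*

*Proof.* Substitute $z=(l+1)m-1-t$. The target is bounded by $1$ and vanishes for $z\ge2m$. It suffices to approximate each indicator $\mathbf 1[z=j]$, for $0\le j<2m$, to within $\eta/(4m)$ on $\{0,\dots,N\}$.

Let $L_j$ be the Lagrange polynomial for node $j$ among the nodes $0,\dots,4m$. On $[0,N]$,
$$
|L_j|\le\frac{N^{4m}}{j!\,(4m-j)!}\le\frac{(2N)^{4m}}{(4m)!}\le(2a)^{4m}.
$$
Let $C$ be the Chebyshev polynomial of degree $D-4m$, and let $b(z)=1+(4m-z)/N$. For $4m\le z\le N$ we have $|C(b(z))|\le1$. Since $b(j)\ge1+2/a$,
$$
C(b(j))\ge\tfrac12\big(1+2/\sqrt a\big)^{D-4m}\ge\tfrac12(2a)^{6m}.
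$$
The polynomial $L_j(z)\,C(b(z))/C(b(j))$ equals the indicator on $\{0,\dots,4m\}$. On the rest of the range, its absolute value is at most $2(2a)^{-2m}\le\eta/(4m)$. ∎

### 5.2 Assembling the model

Our classes will be numbered from $0$, and the score $U_j(t)$ of each will be a polynomial of degree at most $D$.

We specify the noise as a weighted collection of *contests*. A contest between classes $i$ and $j$ sets all other noise coordinates to $-\infty$, and lets $i$ win when $U_i-U_j$ exceeds a random threshold. Let $F_j(t)$ be the total weight with which class $j$ wins. Suppose that $g$ is nondecreasing on the finitely many values of $U_i-U_j$, and that its range has length at most $M$. By choosing the distribution of the threshold, we obtain a contest of weight $M$ that adds $g(U_i-U_j)$ to $F_i$ and subtracts it from $F_j$, up to additive constants. Adding a new class does not affect existing contests.

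For every $j\ne0$, we maintain a decomposition
$$
F_j=\text{constant}+\zeta_j+\rho_j\quad\text{on }\{0,\dots,N\},
$$
where $\zeta_j$ is oscillatory. We call $\rho_j$ the *residual*.

**Claim 5.5 (Clearing one band).** *Suppose that at most two residuals are nonzero, that they are bounded by $M$ everywhere, and that they are bounded by $E$ for $t<lm$. We can add at most $18$ classes, and contests of total weight at most $N^3M$, so that:*

1. *The old classes keep their functions $\zeta_j$ and have residual zero.*
2. *The new functions $\zeta_j$ have mass $N^3M$.*
3. *At most two residuals are nonzero. They are bounded by $N^3M$ everywhere, and by $N^3(E+\eta M)$ for $t<(l+1)m$.*

*Proof.* **Cancelling the band.** For each nonzero residual $\rho_j$, apply Claim 5.3 to the restriction of $-\rho_j$ to band $l$. Each resulting term has the form $s\,v_+$ with $s\in\{-1,1\}$. For each term, create a class $i$ with score $-s\Lambda P$, where $P$ comes from Claim 5.4. Choose $\Lambda$ so large that $|U_j|/\Lambda$ and $|U_0|/\Lambda$ are at most $\eta/2$ on $\{0,\dots,N\}$. Let
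$$
g^+(z)=M'\,\mathrm{clip}_{[0,1]}(z/\Lambda),\qquad g^-(z)=M'\,\mathrm{clip}_{[-1,0]}(z/\Lambda).
$$
If $s=-1$, let $i$ contest $j$ using $g^+$ and contest $0$ using $g^-$. If $s=1$, exchange $g^+$ and $g^-$.

If both score differences were exactly $-s\Lambda v/M'$, these contests would add $s\,v_+$ to $F_j$, and would make $F_i$ equal to $-s\,v$ plus a constant. Each contest differs from this ideal by at most $\eta M'$ for $t<(l+1)m$, and by at most $M'$ elsewhere. Let $\zeta_i$ be the oscillatory approximation to $-s\,v$.

We have added at most $16$ classes. Each has two contest errors and one approximation error, and each of the two old classes has eight contest errors. The maxima of the residuals therefore sum to at most $2E+64\eta M'$ on $t<(l+1)m$, and to at most $2M+64M'$ on the whole range.

**Collecting the residuals.** Add two classes with scores $\Lambda't$ and $-\Lambda't$. Take $\Lambda'$ so large that $\Lambda't-U_j$ is strictly increasing, and $-\Lambda't-U_j$ is strictly decreasing, for every earlier class $j$. Write
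$$
\rho_j=\rho_j(0)+\rho_j^{\uparrow}+\rho_j^{\downarrow},
$$
where $\rho_j^{\uparrow}$ and $\rho_j^{\downarrow}$ accumulate the positive and negative increments of $\rho_j$. Then $\rho_j^{\uparrow}$ is a nondecreasing function of $\Lambda't-U_j$, so one contest moves it to the first new class. Likewise, one contest moves $\rho_j^{\downarrow}$ to the second. The term $\rho_j(0)$ joins the constant. Finally,
$$
|\rho_j^{\uparrow}(t)|+|\rho_j^{\downarrow}(t)|\le2N\max_{t'\le t}|\rho_j(t')|.
$$
Since $M'=2mM$ and $N$ is large, all the stated bounds follow. ∎

**Lemma 5.6.** *Let $Z=a^2N^{3a}$. There is a random utility model with at most $18a^2+2$ classes, and scores of degree at most $D$ in $t$, such that*
$$
f_j=c_j+\zeta_j+\rho_j\qquad(j\ne0).
$$
*Here $c_j$ is constant, $\zeta_j$ is oscillatory with mass $1$, and $|\rho_j|\le0.95^N$. Moreover, $f_1(t)=c_1+(-1)^t/Z$.*

*Proof.* Start with classes $0$ and $1$, zero scores and no contests. Decompose $F_1=0$ using $\zeta_1=(-1)^t$ and $\rho_1=-(-1)^t$.

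A *sweep* applies Claim 5.5 to the bands $0,\dots,a-1$ in order. If the residuals are bounded by $M$ before a sweep, then after $l$ bands they are bounded by $N^{3l}M$ everywhere and by $l\eta N^{3l}M$ for $t<lm$. After the sweep, they are therefore bounded by $a\eta N^{3a}M\le0.95^mM$.

Perform $a$ sweeps. The final residuals are bounded by $0.95^{am}\le0.95^N$. The total weight and every mass are at most $Z$. Bring the total weight up to $Z$ with a noise outcome that always selects class $0$, and divide all weights by $Z$. ∎

*Proof of Theorem 5.1.* Take $a=\lfloor\sqrt{(k-2)/18}\rfloor$, and pad the model of Lemma 5.6 with classes that are never chosen.

Draw $2N$ uniform bits $b_{i,0},b_{i,1}$ for $i\in[N]$. Let $x$ list all their multilinear monomials of degree at most $D$. For a secret $s\in\{0,1\}^N$, let $t_s=\sum_ib_{i,s_i}$. Every score $U_j(t_s)$ is linear in $x$, so each secret defines a random utility model. Its dimension satisfies
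$$
2^m\le d\le(2eN/D)^D=2^{O(N\log^2a/\sqrt a)}.
$$
Hence $1.01^N=d^{\Omega(k^{1/4}/\log^2k)}$. Also $N\le a\log_2d$ and $4a\le\sqrt k$, so $(\log_2d)^{-\sqrt k}\le1/(4Z)$ for large $m$.

For fixed $\theta$, the Gram matrix of the functions $e^{\mathrm i\theta t_s}$ is the $N$th tensor power of the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $\cos^2(\theta/2)$. Its largest eigenvalue is $(1+\cos^2(\theta/2))^N$. For every $|h|\le1$ and $\pi/4\le|\theta|\le\pi$, it follows that
$$
\mathbb E_s\big|\mathbb E_x[h(x)e^{\mathrm i\theta t_s}]\big|
\le\Big(\frac{1+\cos^2(\pi/8)}2\Big)^{N/2}\le0.97^N. \tag{5}
$$

The expectation of a query $Q$ is
$$
\mathbb E_xQ(x,0)+\sum_{j\ne0}\mathbb E_x\big[(Q(x,j)-Q(x,0))f_j\big].
$$
Answer every query by replacing each $f_j$ with $c_j$. These answers do not depend on $s$. For fixed internal randomness, they determine the queries and the output $q$.

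By (5) and Lemma 5.6, the error of each answer has mean at most $4k\cdot0.97^N$ over a uniform $s$. If there are at most $1.01^N$ queries, Markov's inequality shows that all answers are valid for tolerance $1.01^{-N}$, except with probability $4k(0.97\cdot1.01^2)^N=o(1)$.

By (5) again, $|\mathbb E_x[q_1(-1)^{t_s}]|\le1/(2Z)$ except with probability $o(1)$. But $\mathbb E_x[f_1(-1)^{t_s}]=1/Z$. So with probability $1-o(1)$, the error of $q$ is at least $1/(2Z)$. ∎

### 5.3 When the number of classes is unbounded

In learning parity with noise (LPN), one sees uniform vectors $z$ over $\mathbb F_2$ with labels $\langle z,s\rangle+\beta$, and must recover $s$. Here $\beta$ is an independent Bernoulli bit with a fixed mean $\nu\in(0,1/2)$. In dimension $K^2$, the algorithm of [BKW03] takes time $2^{O(K^2/\log K)}$, and no algorithm taking time $2^{O(K)}$ is known.

**Theorem 5.7.** *If random utility models can be learned in time $\mathrm{poly}(d,k,1/\varepsilon)$, even with known weights, then LPN in dimension $K^2$ can be solved in time $2^{O(K)}$.*

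*Proof.* Split $z$ and $s$ into $K$ blocks $z_i,s_i\in\mathbb F_2^K$. Use two classes $0,1$ with score zero, and a class $(i,u)$ for each $i\in[K]$ and $u\in\mathbb F_2^K$. The score of $(i,u)$ is the feature $\mathbf 1[z_i=u]$.

To draw the noise, choose uniform bits $t_1,\dots,t_K$ and a noise bit $\beta$. Give class $(i,u)$ noise $-i/(K+1)$ if $\langle u,s_i\rangle\ne t_i$, and noise $-\infty$ otherwise. Among classes $0$ and $1$, give noise $0$ to $t_1+\dots+t_K+\beta \pmod 2$, and noise $-\infty$ to the other.

If $\langle z_i,s_i\rangle\ne t_i$ for some $i$, the label is $(i,z_i)$ for the first such $i$. This label has probability $2^{-i}$, regardless of $s$. With the remaining probability $2^{-K}$, the label is $\langle z,s\rangle+\beta$. We can therefore simulate the model from LPN examples.

Run the learner with $\varepsilon=2^{-K}(1-2\nu)/10$, which takes time $2^{O(K)}$. Since $|f_0-f_1|=10\varepsilon$ everywhere, comparing $q_0$ with $q_1$ predicts $\langle z,s\rangle$ on at least $9/10$ of all $z$. The predictions at $z$ and $z+\mathbf e_j$ sum to the $j$th bit of $s$ with probability at least $4/5$. Majority votes then recover $s$. ∎

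## 6 Sample Complexity Analysis

Theorem 4.4 refers to the true probabilities and to error on the sample. The algorithm sees only labels, and we want error on the distribution. Both gaps close once we bound the pseudodimension of all functions that the algorithm can generate. As in [GL26], we do this by counting operations.

**Lemma 6.1.** *There is a class $\mathcal H$ of functions $\mathbb R^d\to[-1,1]$, independent of the sample and of pseudodimension $H^{O(k)}$, that contains every test and every coordinate $p_j$ generated by Algorithm 1.*

*Proof.* Given $(x,p(x))$, a test is evaluated by checking membership in a cube and following at most $H$ chains. Each step of a chain checks membership in a subspace, computes $Ax$ and $\|Ax\|_1$, and makes a comparison. A single program can therefore evaluate any test using $O(Hkd^2)$ real parameters and $O(Hkd^2)$ arithmetic operations and comparisons. To define it for all parameter values, let it return zero rather than divide by zero, and clip its output to $[-1,1]$.

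By Theorem 3.3, there are at most $\gamma^{-2}$ updates. Unrolling them gives a single program with $O(Hkd^2\gamma^{-2})=H^{O(k)}$ parameters and operations. Apply Theorem A.2 to the comparison of its output with a threshold. ∎

*Proof of Theorem 1.1.* Apply Theorem A.3 to $\mathcal H$, with the $2k$ functions
$$
\ell(u;x,y)=u\,\big(\mathbf 1[y=j]-f_j(x)\big)
\qquad\text{and}\qquad
\ell(u;x,y)=|u-f_j(x)|,
\qquad j\in[k].
$$
For $n=H^{O(k)}\log(2/\delta)$, with probability at least $1-\delta$, all the corresponding sample means are within $\gamma$ of their expectations. Suppose that this event holds.

Functions of the first kind have expectation zero. When the algorithm halts, we therefore have
$$
\big|\mathbb E_X[(f_j-p_j)h]\big|\le2\gamma\quad\text{for all }j\in[k]\text{ and }h\in\mathcal T(p).
$$
Theorem 4.4 gives $\mathbb E_X\|f-p\|_1\le\varepsilon/4$. Functions of the second kind then give
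$$
\mathbb E\|f-p\|_1\le\varepsilon/4+k\gamma\le\varepsilon/2.
$$
Since $\|q-p\|_1=\big|1-\|p\|_1\big|\le\|f-p\|_1$, we conclude that $\mathbb E\|q-f\|_1\le\varepsilon$.

Finally, $H^{O(k)}=(dk)^{O(k^2)}\varepsilon^{-O(k)}$, and Theorem 3.3 bounds the running time. ∎

## Appendix A: Cited Theorems for Sections 2 and 6

**Theorem A.1 (Approximate Forster transform; [DTK23, Theorem 1.5] with accuracy $1/2$).** *There is a randomized polynomial-time algorithm that, given a finite set $S$ of nonzero vectors in $\mathbb Q^r$, with high probability returns one of the following:*

- *an invertible matrix $A$ with $\mathbb E_S\big[(Ax)(Ax)^\top/\|Ax\|^2\big]\succeq I/(2r)$;*
- *a proper subspace $W$ with $|S\cap W|>|S|\dim(W)/r$.*

Both outcomes can be checked exactly, so repetition gives an algorithm that is always correct and runs in expected polynomial time. The theorem applies to multisets, because repeated points can be replaced by distinct positive multiples without affecting either outcome.

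**Theorem A.2 (Arithmetic programs; [GJ95], [AB99, Theorem 8.4]).** *Suppose that a class of Boolean functions is computed by a single program with $L$ real parameters, using at most $L'$ arithmetic operations and branches on comparisons. Then its VC dimension is $O(LL')$.*

**Theorem A.3 (Uniform convergence; [Hau92], [AB99, Chapters 17–18]).** *Let $\mathcal H$ be a class of functions with values in $[-1,1]$ and pseudodimension at most $L$, where $L\ge1$. Let $\ell(u;x,y)\in[-2,2]$ be $1$-Lipschitz in $u\in[-1,1]$. There is an absolute constant $C$ such that, for $\gamma,\delta\in(0,1)$, an i.i.d. sample $X$ of size at least*
$$
C\,\frac{L\log(2/\gamma)+\log(1/\delta)}{\gamma^2}
$$
*satisfies, with probability at least $1-\delta$,*
$$
\sup_{h\in\mathcal H}\big|\mathbb E_X\,\ell(h(x);x,y)-\mathbb E\,\ell(h(x);x,y)\big|\le\gamma.
$$
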